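# Multilevel Trust-Region Response-Surface Method (STRONG-M)—Convergence Under Pointwise Consistency and a Known $L^q$ Gradient Bound

Claude

*Autonomous unpublished manuscript*

The stochastic trust-region response-surface method (STRONG) of Chang, Hong, and Wan drives the gradient to zero along a subsequence, provided that responses are normal and that estimators of the objective and its gradient obey uniform laws of large numbers. We study simulations that are only known to be consistent at each point separately, and propose a multilevel method, STRONG-M. Let the objective be continuously differentiable on $\mathbb R^p$ and tend to infinity at infinity, and let independent simulation runs converge to it in probability at almost every point. If a bound on the local $L^q$ norm of the gradient is known for some $q\ge1$ with $q>p-1$, then the gradient tends to zero along the whole sequence of solutions with probability one. No gradient estimator, moment bound, unbiasedness, or uniformity is needed. The exponent is sharp: for $p\ge2$ and $1\le q\le p-1$, no method has this guarantee. The growth condition cannot be omitted for $p\ge2$ either. A second setting of STRONG-M gives whole-sequence convergence under the assumptions of the original theorem, with no known bound and no growth condition. All results are asymptotic.

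*Key words*: response surface methodology; trust region method; simulation optimization; pointwise consistency; almost sure convergence

## 1. Introduction

Simulation optimization seeks good decisions for systems whose performance can be estimated but not computed. A planner may wish to minimize an expected cost, a risk analyst a quantile of a loss, and a network designer a long-run average delay. In each case a classical limit theorem says that a long enough run at a *fixed* decision gives nearly the right answer. How long is long enough may be unknown, and it may vary greatly between decisions. Tail weight, estimator bias, and mixing time are hard to bound over a whole decision space.

Convergence theory has relied on such bounds. Chang et al. (2013) introduced STRONG, which automates response surface methodology by means of a trust region. They assume that the objective $g$ is bounded below with bounded gradient and Hessian, that responses are normal with bounded variance, and that estimators of $g$ and $\nabla g$ converge uniformly on $\mathbb R^p$. Their Theorem 1 states that $\liminf_k\|\nabla g(x_k)\|=0$ with probability one (w.p.1) if infinitely many iterations succeed. They conjecture that the full limit holds, and they identify bias as an obstacle to black-box quantile optimization.

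Other work has obtained stronger conclusions and allowed more general noise. Chang and Wan (2009) relax normality. Chen et al. (2018) prove whole-sequence convergence when the models and estimates are, with a fixed probability, accurate on the scale of the current radius. Blanchet et al. (2019) add complexity bounds, and Rinaldi et al. (2024) work with a weaker tail condition. Adaptive-sampling methods choose the sample size from the observed variance, and their analyses use moment or Bernstein-type conditions (Shashaani et al. 2018, 2026; Ha et al. 2024). Recent gradient-type methods allow heavy tails (El Bakkali et al. 2026) or a variance that grows with distance (Fazla et al. 2026). These results all control the error in some way that holds across decision points. We know of no convergence theorem for general smooth nonconvex objectives that uses pointwise consistency alone.

We propose STRONG-M for this situation and determine, on the $L^q$ scale, exactly how much must be known about $g$. Suppose that $g$ is continuously differentiable and tends to infinity at infinity. Then pointwise consistency gives $\|\nabla g(x_k)\|\to0$ w.p.1 whenever a local $L^q$ bound on $\nabla g$ is known, with $q\ge1$ and $q>p-1$ (Theorem 1). For $p\ge2$ and $1\le q\le p-1$, no method achieves this, even with unbiased gradient estimates (Theorem 2).

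The method rests on the following observation. At any finite run length, the simulation may misrepresent $g$ on a set of small volume, so we work with medians of the response over boxes. For each fixed box size these medians are eventually accurate, but we never know which sizes can already be trusted. We therefore look for a solution that passes a stationarity test at all sizes together. Such a solution can fail to exist if $g$ has a long, thin channel that large boxes do not detect. A channel of unit length, unit depth, and width $w$ contributes about $w^{p-1-q}$ to $\int\|\nabla g\|^q$. A known bound thus excludes very thin channels precisely when $q>p-1$.

One might instead try to build a uniformly consistent estimator, as Bartl and Mendelson (2025) do by chaining under moment conditions. Theorem 2 shows that this is impossible in our setting when $p\ge2$ and $q\le p$. In the range $p-1<q\le p$, stationary points can be found although $g$ can be neither uniformly estimated nor globally minimized.

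Several ingredients are borrowed. Testing one point at every scale is related to the "minimum at all scales" of implicit filtering (Gilmore and Kelley 1995). Recursive trust-region methods appear in Gratton et al. (2008), and the use of medians to raise confidence goes back to Nemirovsky and Yudin (1983). The exponent $p-1$ is the classical threshold for curves to have positive capacity, and Lemma 3 adapts the telescoping argument of that theory (e.g., Heinonen and Koskela 1998). The impossibility proof combines the rare-event idea of Bahadur and Savage (1956), a diagonal argument in the spirit of Dembo and Peres (1994), and randomized telescoping sums of the kind used by Rhee and Glynn (2015).

We state the assumptions in §2, describe the algorithm in §3, and analyze its convergence in §4. In §5 we show that the assumptions are sharp, and §6 concludes. Proofs are collected in the appendix.

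## 2. Problem Definition

We consider
$$\min_{x\in\mathbb R^p} g(x).$$
A simulation run of length $n$ at $x$ returns a real random variable $G(x,n)$ whose distribution depends measurably on $x$. Given the past and the chosen pair $(x,n)$, each new run has this distribution. For example, $G(x,n)$ may be a sample mean, a sample quantile, or a time average.

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. The word "distance" refers to the maximum norm. Let $x_0$ be the initial solution, and put
$$C(x)=x+[-1,1]^p,\qquad \bar g=\max_{C(x_0)}g.$$
We call $g$ *coercive* if $g(x)\to\infty$ as $\|x\|\to\infty$.

**Assumption 1.** *The function $g$ is continuously differentiable and bounded below.*

**Assumption 2.** *For Lebesgue-almost every $x$, $G(x,n)\to g(x)$ in probability as $n\to\infty$.*

**Assumption 3.** *Numbers $q\ge1$ and $A>0$ are known such that $q>p-1$ and*
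$$\int_{C(x)}\|\nabla g(w)\|^q\,dw\le A^q\qquad\text{whenever }\min_{C(x)}g\le\bar g+1 .$$

Assumption 2 is the only condition on the simulation error. Every coercive, continuously differentiable function satisfies the inequality in Assumption 3 for some $A$, so for such functions the assumption only asks that an upper bound be available. Any overestimate will do. In particular, a known bound $\|\nabla g\|\le\alpha_1$ gives $A=2^{p/q}\alpha_1$.

To cover the setting of Chang et al. (2013), we also treat the following alternative to Assumptions 2 and 3. Their bounded-variance condition implies it by Chebyshev's inequality.

**Assumption 4.** *For every $\eta>0$, $\sup_x\Pr\{|G(x,n)-g(x)|>\eta\}\to0$ as $n\to\infty$.*

## 3. The STRONG-M Algorithm

STRONG-M uses trust-region radii $\Delta_j=2^{-j}$, indexed by *levels* $j\ge j_0\ge2$, and a switch $\lambda\in\{0,1\}$. It has two settings.

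In the *pointwise setting*, Assumptions 1–3 hold and $\lambda=1$. With $\theta=1-(p-1)/q>0$, the first level $j_0$ is chosen so that
$$2^{p+6}\sqrt p\,A\,j^4\le(1-2^{-\theta})\,2^{\theta j}\qquad\text{for all }j\ge j_0. \tag{1}$$
This is the only use that the algorithm makes of $A$ and $q$.

In the *uniform setting*, Assumptions 1 and 4 hold, $\lambda=0$, and $j_0\ge2$ is arbitrary.

Iteration $k=1,2,\ldots$ of the outer loop runs several inner loops and reports a solution $x_k$. Ties are broken by a fixed rule throughout.

### 3.1. Estimation of the Response Surface

A *node* is a pair $(x,j)$ consisting of a point and a level. Its *box* is
$$Q_j(x)=x+\lambda\Delta_j[-\tfrac12,\tfrac12]^p .$$
For $X$ uniform on $Q_j(x)$, let
$$g_j(x)=\min\{t:\Pr\{g(X)\le t\}\ge\tfrac12\}$$
be the median of $g$ on the box. When $\lambda=0$, the box is a single point and $g_j=g$.

In iteration $k$, we estimate $g_j(x)$ by drawing $2k+1$ independent uniform points in $Q_j(x)$ and making one run of length $k$ at each. The sample median of the outputs is $\hat g_j(x)$, the *estimate of the node* $(x,j)$. It is computed when first needed and stored until the iteration ends.

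### 3.2. Estimation of a Better Solution

At a node $(y,j)$, we fit a first-order model on the axial design $y\pm\Delta_je_r$, $r=1,\ldots,p$, where $e_r$ is the $r$th coordinate vector. Its least-squares slopes are
$$b_r=\frac{\hat g_j(y+\Delta_je_r)-\hat g_j(y-\Delta_je_r)}{2\Delta_j}.$$
The model is minimized over the $\ell_1$ trust region of radius $\Delta_j$ at $y^*=y-\operatorname{sign}(b_r)\Delta_je_r$, where $r$ maximizes $|b_r|$ and $\operatorname{sign}(0)=1$.

We take a *step* to $(y^*,j)$ if the sufficient-reduction test
$$\hat g_j(y)-\hat g_j(y^*)\ge\Delta_j/j \tag{2}$$
holds. Otherwise we call $(y,j)$ a *resting* node. A *descent* takes steps until it reaches a resting node.

### 3.3. Inner Loop

Two further moves change the radius. A *contraction* goes from $(y,j)$ to one of the nodes $(y+\lambda\Delta_ju/4,\,j+1)$ with $u\in\{-1,1\}^p$. An *expansion* goes from $(z,l)$ to $(z,j)$ with $j<l$.

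A *trail* is a finite sequence of nodes, each obtained from its predecessor by a step, a contraction, or an expansion. When $\lambda=1$, the boxes of consecutive nodes intersect, and the boxes of the $2^p$ contractions of $(y,j)$ tile $Q_j(y)$.

The inner loop of *depth* $J\ge j_0$ starts with the one-node trail $(x_0,j_0)$ and calls Search$(j_0)$. The procedure Search$(j)$ is entered when the last node of the trail has level $j$, and it runs as follows.

*Step* 1. Descend from the last node, appending the nodes visited. Let $(y,j)$ be the resting node reached. If $j=J$, return.

*Step* 2. Append the contraction of $(y,j)$ with the smallest estimate, and call Search$(j+1)$. Let $(x,J)$ be the last node when that call returns.

*Step* 3. Consider the nodes $(z,l)$ from $(y,j)$ to the end of the trail, inclusive, that satisfy $|z-x|_\infty\le1/j$. Choose one that minimizes $\hat g_j(z)$. Make a trial descent from $(z,j)$ without changing the trail.

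*Step* 4. If the trial descent takes at most $2^j/j$ steps, return. Otherwise delete the nodes after $(z,l)$, append $(z,j)$, and go to Step 1.

Steps 3 and 4 accept the work of the finer levels only if level $j$ also finds a resting node nearby. A return in Step 4 leaves the trail unchanged. Hence, if the inner loop finishes with last node $(x,J)$, then
$$\text{for each }j_0\le j\le J\text{ it has found a resting node }(y',j)\text{ with }|y'-x|_\infty\le2/j. \tag{3}$$
This holds whether or not the estimates are accurate.

### 3.4. Acceptance/Rejection of the New Solution

A trail is *admissible* if each of its nodes lies within distance $1/j_0$ of a node $(z,l)$ of the trail such that
$$\hat g_{j_0}(z)\le\hat g_{j_0}(x_0)+1. \tag{4}$$

Iteration $k$ runs the inner loops of depths $J=j_0,\ldots,j_0+k$. Each is abandoned if it attempts more than $k$ moves, counting trial steps. An inner loop is *successful* if it finishes and its trail is admissible. We let $x_k$ be the last point of the trail of the deepest successful inner loop, and we let $x_k=x_0$ if there is none. Every iteration therefore ends after finitely many runs.

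## 4. Convergence Analysis

We begin with the estimates. Although Assumption 2 gives no uniformity over points, medians over boxes of a fixed size are uniformly accurate on bounded sets.

**Lemma 1.** *Fix $j\ge j_0$ and $\eta>0$. Let $B$ be a closed bounded cube in the pointwise setting, and let $B=\mathbb R^p$ in the uniform setting. W.p.1, for all large $k$, every estimate $\hat g_j(x)$ computed in iteration $k$ with $x\in B$ satisfies $|\hat g_j(x)-g_j(x)|\le\eta$.*

The next lemma turns a resting node into a bound on the gradient nearby. Let
$$\omega(x,r)=\sup\{|\nabla g(w)-\nabla g(x)|_\infty:\ |w-x|_\infty\le r\}.$$

**Lemma 2.** *Suppose that Assumption 1 holds, that $(y,j)$ is resting, and that $|y-x|_\infty\le2/j$. If the level-$j$ estimates at $y$ and at the points $y\pm\Delta_je_r$ have errors of at most $\Delta_j/(2j)$, then*
$$|\nabla g(x)|_\infty\le3/j+2\,\omega(x,3/j).$$

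It remains to show that deep inner loops succeed. The following lemma is the central step, and the only one that uses $q>p-1$. It says that a trail that is low at fine levels cannot travel far without also being low at a coarse level.

**Lemma 3.** *In either setting, let $j\ge j_0$ and $c\le\bar g+1$. Consider a trail whose first node has level $j$ and whose nodes $(z,l)$ all satisfy $l\ge j$ and $g_l(z)\le c$. Then, for every point $x$ of the trail, there is a node $(z,l)$ of the trail with*
$$|z-x|_\infty\le1/j\qquad\text{and}\qquad g_j(z)\le c+\frac1{4j^3}.$$

Consequently, when the estimates are accurate, an expansion loses less than the subsequent descent gains. This rules out cycling between levels.

**Lemma 4.** *In either setting, fix $J\ge j_0$. W.p.1, the inner loop of depth $J$ is successful for all large $k$.*

The deepest successful loop may still rely on inaccurate estimates at its finest levels. Test (4) prevents these from carrying the solution to infinity.

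**Lemma 5.** *In either setting, if $g$ is coercive, then $\{x_k\}$ is bounded w.p.1.*

These lemmas yield the main result.

**Theorem 1.**

(a) *Suppose that Assumptions 1–3 hold, that $\lambda=1$, and that $j_0\ge2$ satisfies (1). W.p.1, every accumulation point of $\{x_k\}$ is stationary. If $g$ is also coercive, then w.p.1 the sequence $\{x_k\}$ is bounded and*
$$\lim_{k\to\infty}\|\nabla g(x_k)\|=0 .$$

(b) *Suppose that Assumptions 1 and 4 hold, that $\nabla g$ is uniformly continuous, and that $\lambda=0$ and $j_0\ge2$. Then $\lim_{k\to\infty}\|\nabla g(x_k)\|=0$ w.p.1.*

The hypotheses of Chang et al. (2013, Theorem 1) imply those of part (b). That part gives, for STRONG-M, the full limit that they conjectured for STRONG, and it uses neither a gradient estimator nor normality. Part (a) is the main contribution, because it removes uniformity altogether.

For example, let $g$ be coercive and satisfy Assumptions 1 and 3. Then $\|\nabla g(x_k)\|\to0$ w.p.1 in each of the following cases.

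- *Expectations.* The objective is the mean of a response that is integrable at each $x$, and $G(x,n)$ is the sample mean. The first absolute moments need not be locally bounded.
- *Quantiles.* The objective is a quantile that is unique at each $x$, and $G(x,n)$ is the sample quantile (Serfling 1980, §2.3.1). No density or bias bound is needed.
- *Steady-state means.* The objective is the stationary mean of an integrable reward of a positive Harris recurrent chain, and $G(x,n)$ is the time average from a fixed initial state (Meyn and Tweedie 2009, Chapter 17). No mixing bound is needed.

## 5. Necessity of the Assumptions

We now show that the exponent and the coercivity condition in Theorem 1(a) are limits on all methods. The limits persist even when the method has far more information than STRONG-M uses.

A *smooth problem* consists of an objective $g$ and a random function $F$, both infinitely differentiable, with the following properties. The objective is bounded below and has bounded gradient and Hessian. At every $x$, the variables $F(x)$ and $\nabla F(x)$ are integrable, with means $g(x)$ and $\nabla g(x)$. Sample means of $F$ thus satisfy Assumption 2.

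A *method* observes independent copies of the entire function $F$. After $t$ copies it reports a point $\hat x_t$, which is a measurable function of those copies and of an independent random seed. This model permits gradient estimates and common random numbers.

In the next lemma, the loss $\ell(h,x)$ is either $\|\nabla h(x)\|$ or $h(x)-\inf h$.

**Lemma 6.** *Let $h_1,h_2,\ldots,h_\infty$ be infinitely differentiable and bounded below, each with bounded gradient and Hessian. Suppose that at every $x$ we have $h_i(x)\to h_\infty(x)$, $\nabla h_i(x)\to\nabla h_\infty(x)$, and*
$$\sum_i\big(|h_{i+1}(x)-h_i(x)|+\|\nabla h_{i+1}(x)-\nabla h_i(x)\|\big)<\infty. \tag{5}$$
*Suppose also that there are $c>0$ and $\varepsilon_i>0$ such that $\ell(h_i,x)\le\varepsilon_i$ implies $\ell(h_\infty,x)\ge c$. Then, for every method, there is a smooth problem with $g\in\{h_1,h_2,\ldots,h_\infty\}$ on which $\ell(g,\hat x_t)$ does not converge to zero in probability.*

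We apply the lemma to thin channels, to valleys that bend at a great distance, and to narrow pits.

**Theorem 2.** *Let $p\ge2$ and $A>0$, and fix any method.*

(a) *If $1\le q\le p-1$, there is a smooth problem with $g$ coercive and $\int_{C(x)}\|\nabla g\|^q\le A^q$ for all $x$, on which $\|\nabla g(\hat x_t)\|$ does not converge to zero in probability.*

(b) *There is a smooth problem with $\|\nabla g\|\le A$ and $\|\nabla^2g\|\le A$ everywhere, on which $\|\nabla g(\hat x_t)\|$ does not converge to zero in probability.*

(c) *If $1\le q\le p$, there is a smooth problem with $g$ coercive and $\int_{C(x)}\|\nabla g\|^q\le A^q$ for all $x$, on which $g(\hat x_t)-\min g$ does not converge to zero in probability.*

Theorems 1(a) and 2(a) together give an exact criterion. For $p\ge2$ and $q\ge1$, a known local $L^q$ gradient bound permits convergence on all coercive, pointwise consistent problems if and only if $q>p-1$. Part (b) shows that coercivity cannot be omitted, even when the gradient and Hessian bounds are both known.

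In the proof of part (c), all minimizers lie in the ball of radius 2. An estimator that converged to $g$ uniformly on that ball could be minimized over increasingly fine grids, contradicting that proof. So for $q\le p$ no such estimator exists for the whole class, and Theorem 1(a) cannot be obtained by first restoring a uniform law of large numbers.

## 6. Conclusions

For coercive, continuously differentiable objectives, the uniform laws of large numbers in the convergence theorem for STRONG can be replaced by consistency at almost every point, and the conclusion can be strengthened to a full limit. The price is a known local $L^q$ bound on the gradient with $q\ge1$ and $q>p-1$. For $p\ge2$, neither this exponent nor coercivity can be dropped.

The results have three limitations. First, they concern STRONG-M, and we do not settle the conjecture for the unmodified STRONG. Second, we prove no rate, and Assumption 2 allows arbitrarily slow convergence of the simulation. Third, the parameters were chosen for simple proofs: condition (1) is conservative, a contraction examines $2^p$ boxes when $\lambda=1$, and we report no numerical study. Combining this guarantee with the efficiency of adaptive sampling on well-behaved problems is a natural next question.

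## Appendix. Proofs

We use $\Delta_j\le1/(2j)\le1/4$ for $j\ge2$. For $X$ uniform on $Q_j(x)$, both events $\{g(X)\le g_j(x)\}$ and $\{g(X)\ge g_j(x)\}$ have probability at least $1/2$.

### Proof of Lemma 1

Let $X$ be uniform on $Q_j(x)$, and let $Y=G(X,k)$. We first find $c>0$ such that, for all large $k$ and all $x\in B$,
$$\Pr\{Y>g_j(x)+\eta\}\le\tfrac12-c,\qquad \Pr\{Y<g_j(x)-\eta\}\le\tfrac12-c. \tag{6}$$
In the uniform setting this follows from Assumption 4.

In the pointwise setting, let $B'$ be the compact set of points within distance 1 of $B$. By dominated convergence,
$$\sup_{x\in B}\Pr\{|Y-g(X)|>\eta/2\}\le\Delta_j^{-p}\int_{B'}\Pr\{|G(w,k)-g(w)|>\eta/2\}\,dw\to0. \tag{7}$$

Suppose that $g$ exceeds $g_j(x)+\eta/2$ somewhere on $Q_j(x)$. The box is connected, so $g(w)=g_j(x)+\eta/4$ at some $w$ in it. By uniform continuity on $B'$, we have $g_j(x)<g<g_j(x)+\eta/2$ on a subcube of $Q_j(x)$ that contains $w$ and whose side can be chosen independently of $x$. Let $2c\le1/2$ be its fraction of the volume. Then
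$$\Pr\{g(X)>g_j(x)+\eta/2\}\le\tfrac12-2c.$$
This inequality is trivial if $g$ never exceeds $g_j(x)+\eta/2$ on the box. The lower tail is symmetric, so (7) gives (6).

Each new estimate uses fresh runs. By (6) and Hoeffding's inequality, its conditional probability of an error above $\eta$, given the past, is at most $2e^{-2c^2(2k+1)}$.

Iteration $k$ has $k+1$ inner loops, each visiting at most $k+1$ points. At each such point and each of at most $k+1$ levels, at most $1+2p+2^p$ estimates are needed. The number of estimates is therefore $O(k^3)$. A union bound and the Borel–Cantelli lemma finish the proof. ∎

### Proof of Lemma 2

Write $\omega=\omega(x,3/j)$. For $w\in Q_j(y)$, the segments from $w$ to $w\pm\Delta_je_r$ stay within distance $3/j$ of $x$. Hence
$$|g(w\pm\Delta_je_r)-g(w)\mp\Delta_j\partial_rg(x)|\le\Delta_j\omega .$$
Medians are monotone and commute with adding a constant. The same bound therefore holds with $g_j(y\pm\Delta_je_r)-g_j(y)$ in place of $g(w\pm\Delta_je_r)-g(w)$.

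It follows that the two quotients
$$d_r^\pm=\pm\frac{\hat g_j(y\pm\Delta_je_r)-\hat g_j(y)}{\Delta_j}$$
are within $\rho=\omega+1/j$ of $\partial_rg(x)$. Their average $b_r$ is within $\rho$ of each quotient and of $\partial_rg(x)$. Thus
$$\frac{\hat g_j(y)-\hat g_j(y^*)}{\Delta_j}\ge\max_r|b_r|-\rho\ge|\nabla g(x)|_\infty-2\rho .$$
The left side is below $1/j$ because (2) fails, which gives the claim. ∎

### Proof of Lemma 3

If $\lambda=0$, then $g_j=g_l=g$ and we may take $z=x$. Let $\lambda=1$. If the first node is within distance $1/j$ of $x$, we take that node. Assume from now on that it is not.

*Adjacent levels.* We claim that, for every $z$ and $i$,
$$|g_{i+1}(z)-g_i(z)|\le2^{p+2}\sqrt p\;\Delta_i^{1-p/q}\,\|\nabla g\|_{L^q(Q_i(z))}. \tag{8}$$
Let $X$ and $X'$ be independent and uniform on $Q_i(z)$. Put $\mu=\mathrm E\,g(X)$ and $D=\mathrm E|g(X)-\mu|$. Changing $X$ into $X'$ one coordinate at a time, and then using Hölder's inequality, gives
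$$D\le\mathrm E|g(X)-g(X')|\le\Delta_i\sum_r\mathrm E|\partial_rg(X)|\le\sqrt p\,\Delta_i^{1-p/q}\|\nabla g\|_{L^q(Q_i(z))}.$$
On at least half of $Q_i(z)$ we have $|g-\mu|\ge|g_i(z)-\mu|$, so $|g_i(z)-\mu|\le2D$. The box $Q_{i+1}(z)$ occupies a fraction $2^{-p}$ of $Q_i(z)$, so the same argument gives $|g_{i+1}(z)-\mu|\le2^{p+1}D$. This proves (8).

*Projection of the trail.* Follow the trail backward from a node at $x$ for as long as it stays within distance $1/j$ of $x$. Let $T$ be the set of nodes traversed. Consecutive points are at most $\Delta_j$ apart, so some point of $T$ is at distance at least $1/j-\Delta_j\ge1/(2j)$ from $x$.

The union of the boxes of $T$ is connected. Its projection on some coordinate $r$ therefore contains an interval $I$ of length $1/(2j)$. For each $t\in I$, there is a node $(z,l)\in T$ with $|z_r-t|\le\Delta_l/2$. For $j\le i<l$, the box $Q_i(z)$ then lies in the slab
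$$S_i(t)=\{w\in C(x):|w_r-t|\le\Delta_i\}.$$
Summing (8) over $j\le i<l$ shows that this node satisfies
$$g_j(z)\le c+\Psi(t),\qquad \Psi(t)=2^{p+2}\sqrt p\sum_{i\ge j}\Delta_i^{1-p/q}\|\nabla g\|_{L^q(S_i(t))}. \tag{9}$$

*Averaging over the slabs.* The box of the node at $x$ lies in $C(x)$ and has median at most $\bar g+1$, so Assumption 3 applies to $C(x)$. By Fubini's theorem,
$$\int_{\mathbb R}\|\nabla g\|^q_{L^q(S_i(t))}\,dt\le2\Delta_iA^q .$$
By Jensen's inequality, the average of $\|\nabla g\|_{L^q(S_i(t))}$ over $t\in I$ is at most $(4j\Delta_i)^{1/q}A\le4jA\Delta_i^{1/q}$. Since $1-p/q+1/q=\theta$, the average of $\Psi$ over $I$ is at most
$$2^{p+4}\sqrt p\,Aj\sum_{i\ge j}2^{-\theta i}=\frac{2^{p+4}\sqrt p\,Aj\,2^{-\theta j}}{1-2^{-\theta}}\le\frac1{4j^3},$$
where the last inequality is (1). Some $t\in I$ therefore has $\Psi(t)\le1/(4j^3)$, and (9) gives the required node. ∎

### Proof of Lemma 4

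Put $\eta=1/(16J^3)$ and $\delta_j=1/(2j^2)$. For $2\le j\le J$,
$$\delta_j-\delta_{j+1}\ge\frac1{2j^3}\ge\frac1{4j^3}+4\eta. \tag{10}$$

First consider an idealized inner loop with no limit on moves, in which every estimate at a level up to $J$ is a fixed number within $\eta$ of its true value. We prove the following claim by downward induction on $j$.

*If Search$(j)$ is called at a node with estimate $c\le\bar g+2j\eta$, then it returns after at most $N_j$ moves, where $N_j$ depends only on $g$, $x_0$, $j$, and $J$. Every node that it visits has level at least $j$ and estimate at most $c+\delta_j$.*

Let $M=\bar g-\inf g+2$. All estimates are at least $\inf g-\eta$. By (2), a level-$j$ descent from an estimate of at most $\bar g+1$ takes at most $Mj2^j$ steps. This proves the claim for $j=J$.

Let $j<J$, and consider one round of Steps 1–4. Write $v=\hat g_j(y)$ for the estimate at the resting node of Step 1, and suppose that $v\le c$, as is true in the first round.

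Some contraction of $(y,j)$ has true value at most $g_j(y)$. For $\lambda=0$ this is trivial. For $\lambda=1$, the set $\{g\le g_j(y)\}$ fills at least half of $Q_j(y)$, and hence at least half of one of the boxes that tile it. The chosen contraction therefore has estimate at most $v+2\eta\le\bar g+2(j+1)\eta$, and the induction hypothesis applies to Search$(j+1)$.

When that call returns, every node $(z,l)$ from $(y,j)$ onward satisfies
$$g_l(z)\le v+3\eta+\delta_{j+1}\le\bar g+1 .$$
Apply Lemma 3 to this part of the trail. By (10), the point $z$ chosen in Step 3 satisfies
$$\hat g_j(z)\le v+4\eta+\delta_{j+1}+\frac1{4j^3}\le v+\delta_j .$$

If Step 4 does not return, the descent from $(z,j)$ takes more than $2^j/j$ steps. By (2), it lowers the estimate by more than $1/j^2=2\delta_j$. The next round repeats this descent in Step 1, so its value of $v$ is smaller than the present one by more than $\delta_j$.

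Thus $v\le c$ in every round, all visited nodes have estimates of at most $c+\delta_j$, and there are at most $M/\delta_j+1$ rounds. Each round consists of two descents, one contraction, at most one expansion, and one call of Search$(j+1)$. This proves the claim.

The initial estimate satisfies $\hat g_{j_0}(x_0)\le\bar g+\eta$, so the idealized loop finishes within $N=N_{j_0}$ moves. All nodes of its trail satisfy
$$g_l(z)\le\hat g_{j_0}(x_0)+\delta_{j_0}+\eta\le\bar g+1 .$$
Since $\delta_{j_0}+2\eta+1/(4j_0^3)\le1$, Lemma 3 with $j=j_0$ shows that the trail is admissible.

Now consider the actual algorithm. By Lemma 1, w.p.1 for all large $k$, every estimate computed in iteration $k$ at a level up to $J$ and within distance $N+1$ of $x_0$ has error at most $\eta$. Keep these estimates, and assign true values to all other nodes.

The idealized loop driven by these numbers makes at most $N$ moves, so it consults only points within distance $N+1$ of $x_0$. By induction on the estimates consulted, the actual loop makes the same decisions. It is therefore successful once $k>N+J$. ∎

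### Proof of Lemma 5

Choose $R$ such that $g(w)>g_{j_0}(x_0)+2$ whenever $|w-x_0|_\infty\ge R$. By Lemma 1, w.p.1 for all large $k$, the level-$j_0$ estimates within distance $R+4$ of $x_0$ have errors of at most $1/2$.

Suppose that, in such an iteration, an admissible trail goes beyond distance $R+2$ from $x_0$. Consecutive points are at most $1/4$ apart, so one of its points is at a distance in $(R+2,R+3]$. The point $z$ that admissibility provides for it is at a distance in $[R+1,R+4]$. Therefore
$$\hat g_{j_0}(z)>g_{j_0}(x_0)+\tfrac32\ge\hat g_{j_0}(x_0)+1,$$
which contradicts (4). Hence $|x_k-x_0|_\infty\le R+2$ for all large $k$. ∎

### Proof of Theorem 1

Work on the probability-one event on which Lemmas 1 and 4 hold for all levels and depths, all rational $\eta$, and all cubes $[-m,m]^p$ with $m$ a positive integer (or $\mathbb R^p$ in the uniform setting). Let $B$ be such a cube in part (a), and let $B=\mathbb R^p$ in part (b).

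Fix $j\ge j_0$. By Lemma 4, for all large $k$ the deepest successful inner loop has depth at least $j$. By (3), it has found a resting node of level $j$ within distance $2/j$ of $x_k$.

If $x_k\in B$, that node and its design points lie within distance 2 of $B$. By Lemma 1, their errors are at most $\Delta_j/(2j)$ for all large $k$. Lemma 2 now gives
$$|\nabla g(x_k)|_\infty\le\frac3j+2\sup_{x\in B}\omega(x,3/j)\qquad\text{for all large }k\text{ with }x_k\in B .$$

The right side tends to zero as $j\to\infty$. In part (b) this follows from uniform continuity of $\nabla g$, and the proof is complete. In part (a) it follows from continuity of $\nabla g$ and compactness of $B$. The gradient thus tends to zero along every bounded subsequence, so every accumulation point is stationary. If $g$ is coercive, Lemma 5 shows that the whole sequence is bounded. ∎

### Proof of Lemma 6

Let $U$ be uniform on $(0,1)$. For numbers $1>a_1>a_2>\cdots\to0$, to be chosen, and for $i\in\{1,2,\ldots,\infty\}$, define
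$$F_i=h_1+\sum_{1\le l<i}(h_{l+1}-h_l)\,\frac{\mathbf 1\{U\le a_l\}}{a_l}.$$
Only finitely many terms are nonzero for each $U$, so $F_i$ is infinitely differentiable. By (5), $F_i(x)$ and $\nabla F_i(x)$ are integrable, with means $h_i(x)$ and $\nabla h_i(x)$. Each pair $(h_i,F_i)$ is thus a smooth problem.

For finite $i$, this problem depends only on $a_1,\ldots,a_{i-1}$. Suppose that these have been chosen. If the loss of the method does not converge to zero in probability on problem $i$, we are done. Otherwise choose $t_i>t_{i-1}$, with $t_0=0$, such that on problem $i$
$$\Pr\{\ell(h_i,\hat x_{t_i})\le\varepsilon_i\}\ge\tfrac34 ,$$
and put $a_i=1/(4t_i)$.

If this construction never stops, run the method on problems $i$ and $\infty$ with the same seed and the same copies of $U$. We have $F_\infty=F_i$ whenever $U>a_i$. The first $t_i$ observations therefore agree with probability at least $1-t_ia_i=3/4$. It follows that, on problem $\infty$,
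$$\Pr\{\ell(h_\infty,\hat x_{t_i})\ge c\}\ge\tfrac12\qquad\text{for every }i.\qquad∎$$

### Proof of Theorem 2

In each part we construct functions that satisfy Lemma 6 and obey the required bound with some constant independent of $i$. Multiplying all of them by one small positive number then gives the bound $A$. Below, $K$ denotes constants independent of $i$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/2]$ and 0 on $[1,\infty)$. Put
$$w_i=4^{-i},\qquad u_i=(\cos2^{-i},\sin2^{-i},0,\ldots,0),$$
and define the tubes
$$T_i=\{su_i+y:\ -w_i\le s\le2,\ y\perp u_i,\ \|y\|\le w_i\}.$$
Every $x\ne0$ lies in only finitely many tubes. Indeed, a point in infinitely many of them has the form $se_1$, because $u_i\to e_1$ and $w_i\to0$. It then satisfies $|s|\sin2^{-i}\le4^{-i}$ infinitely often, which forces $s=0$.

*Part* (a). Let $h_\infty(x)=\sqrt{1+\|x\|^2}$. Choose a smooth $\varphi_i:\mathbb R\to\mathbb R$ with $0<\varphi_i'\le3$, $\varphi_i(1)=0$, and $\varphi_i(s)=s$ outside $(-w_i,2)$. Such a function exists, because its derivative need only have integral $w_i$ on $[-w_i,1]$ and integral 2 on $[1,2]$. For $y\perp u_i$, define
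$$\Phi_i(su_i+y)=su_i+y+\chi(\|y\|^2/w_i^2)\,(\varphi_i(s)-s)\,u_i,\qquad h_i=h_\infty\circ\Phi_i .$$

The map $\Phi_i$ fixes $y$, and for each $y$ it is a bijection in $s$ with positive derivative. It is therefore a diffeomorphism. It equals the identity outside $T_i$, and $\Phi_i(u_i)=0$. Hence $h_i$ is coercive, has bounded gradient and Hessian, and has $u_i$ as its only stationary point.

Moreover, $\|\nabla h_i(x)\|\to1$ as $\|x\|\to\infty$. So, for small enough $\varepsilon_i$, the inequality $\|\nabla h_i(x)\|\le\varepsilon_i$ forces $\|x-u_i\|\le1/2$. At such points $\|\nabla h_\infty(x)\|\ge1/\sqrt5$.

For $x\ne0$, the functions $h_i$ and $h_\infty$ agree near $x$ for all large $i$. At the origin, $\|\Phi_i(0)\|\le w_i$ and the Jacobian of $\Phi_i$ has norm at most 3. Thus $|h_i(0)-h_\infty(0)|\le w_i$ and $\|\nabla h_i(0)\|\le3w_i$, while $\nabla h_\infty(0)=0$. This verifies the convergence conditions of Lemma 6, including (5).

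Finally, $\|\nabla h_i\|\le1$ outside $T_i$, and $\|\nabla h_i\|\le K/w_i$ on $T_i$. The tube has volume at most $Kw_i^{p-1}$, so
$$\int_{C(x)}\|\nabla h_i\|^q\le2^p+Kw_i^{p-1-q}.$$
This is bounded in $i$ when $q\le p-1$.

*Part* (b). Write $x=(s,y)\in\mathbb R\times\mathbb R^{p-1}$, and fix a unit vector $e\in\mathbb R^{p-1}$. Let $\psi$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $i\in\{1,2,\ldots,\infty\}$, put
$$v_i(s)=\sum_{0\le l<i}\psi(s-l),\qquad h_i(s,y)=\sqrt{1+s^2}-s+\sqrt{1+\|y-v_i(s)e\|^2}.$$
These functions are positive, and their gradients and Hessians are bounded uniformly in $i$. Also, $h_i=h_\infty$ on $\{s<i\}$, which gives the convergence conditions of Lemma 6.

We have
$$\nabla_yh_i=\frac{y-v_i(s)e}{\sqrt{1+\|y-v_i(s)e\|^2}},\qquad \partial_sh_i=\frac{s}{\sqrt{1+s^2}}-1-v_i'(s)\,e^T\nabla_yh_i .$$
For finite $i$ and small enough $\varepsilon_i$, the inequality $\|\nabla h_i\|\le\varepsilon_i$ therefore forces $s\ge i+1$ and $\|y-v_i(s)e\|\le1/2$. At such a point $v_i(s)=i$ and $v_\infty(s)\ge i+1$. Hence $\|y-v_\infty(s)e\|\ge1/2$, and so $\|\nabla h_\infty\|\ge1/\sqrt5$.

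*Part* (c). Take $h_\infty$ as in part (a), and let
$$h_i(x)=h_\infty(x)-2\chi(\|x-u_i\|^2/w_i^2).$$
The two functions agree outside the closed ball of radius $w_i$ about $u_i$. This ball lies in $T_i$ and excludes the origin. Every point therefore belongs to only finitely many of the balls, and the convergence conditions of Lemma 6 hold. Also,
$$\int_{C(x)}\|\nabla h_i\|^q\le2^p+Kw_i^{p-q},$$
which is bounded in $i$ when $q\le p$.

We have $\min h_i\le\sqrt2-2<0$, whereas $h_i\ge1$ outside the ball. Thus $h_i(x)-\min h_i\le1$ forces $x$ into the ball. There $\|x\|\ge3/4$, and so $h_\infty(x)-\min h_\infty\ge1/4$. ∎

## References

Bahadur RR, Savage LJ (1956) The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27(4):1115–1122.

Bartl D, Mendelson S (2025) Uniform mean estimation via generic chaining. arXiv:2502.15116.

Blanchet J, Cartis C, Menickelly M, Scheinberg K (2019) Convergence rate analysis of a stochastic trust-region method via supermartingales. *INFORMS J. Optim.* 1(2):92–119.

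Chang K-H, Wan H (2009) Stochastic trust region response surface convergent method for generally-distributed response surface. *Proc. 2009 Winter Simulation Conf.* (IEEE, Piscataway, NJ).

Chang K-H, Hong LJ, Wan H (2013) Stochastic trust-region response-surface method (STRONG)—A new response-surface framework for simulation optimization. *INFORMS J. Comput.* 25(2):230–243.

Chen R, Menickelly M, Scheinberg K (2018) Stochastic optimization using a trust-region method and random models. *Math. Programming* 169(2):447–487.

Dembo A, Peres Y (1994) A topological criterion for hypothesis testing. *Ann. Statist.* 22(1):106–117.

El Bakkali T, Chayti EM, Zhang Q, Rahali I, Saadi O (2026) Stochastic zeroth-order optimization under heavy-tailed noise. arXiv:2605.17394.

Fazla A, Kaya EC, Upadhyay A, Hashemi A (2026) Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620.

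Gilmore P, Kelley CT (1995) An implicit filtering algorithm for optimization of functions with many local minima. *SIAM J. Optim.* 5(2):269–285.

Gratton S, Sartenaer A, Toint PL (2008) Recursive trust-region methods for multiscale nonlinear optimization. *SIAM J. Optim.* 19(1):414–444.

Ha Y, Shashaani S, Pasupathy R (2024) Complexity of zeroth- and first-order stochastic trust-region algorithms. arXiv:2405.20116.

Heinonen J, Koskela P (1998) Quasiconformal maps in metric spaces with controlled geometry. *Acta Math.* 181(1):1–61.

Meyn S, Tweedie RL (2009) *Markov Chains and Stochastic Stability*, 2nd ed. (Cambridge University Press, Cambridge, UK).

Nemirovsky AS, Yudin DB (1983) *Problem Complexity and Method Efficiency in Optimization* (John Wiley & Sons, New York).

Rhee C-H, Glynn PW (2015) Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63(5):1026–1043.

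Rinaldi F, Vicente LN, Zeffiro D (2024) Stochastic trust-region and direct-search methods: A weak tail bound condition and reduced sample sizing. *SIAM J. Optim.* 34(2):2067–2092.

Serfling RJ (1980) *Approximation Theorems of Mathematical Statistics* (John Wiley & Sons, New York).

Shashaani S, Cartis C, Dzahini KJ (2026) Sample complexity and scalability of adaptive-sampling trust-region methods for zeroth-order stochastic optimization—Part II: A new pathwise analysis with randomized subspaces. arXiv:2611.18174.

Shashaani S, Hashemi FS, Pasupathy R (2018) ASTRO-DF: A class of adaptive sampling trust-region algorithms for derivative-free stochastic optimization. *SIAM J. Optim.* 28(4):3145–3176.
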